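# A Sharp Stepsize Test for Strong Convergence of the Inertial Mann-Krasnoselskii Algorithm on Quadratic Split Inclusion and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jolaoso, Mebawondu and Mewomo stated that their inertial Mann-Krasnoselskii algorithm converges strongly to a common solution of a split variational inclusion and a paramonotone equilibrium problem. We examine this statement for linear self-adjoint data, assuming a surjective coupling operator, exact subgradients and resolvent parameters in a compact subset of $(0,\infty)$. To the vanishing, nonsummable subgradient stepsizes we attach numbers $\omega_k$, which measure how evenly the steps are spread over geometrically growing blocks. We prove strong convergence when $\sum\sqrt{\omega_k}=\infty$. No weaker lower bound on $\omega_k$ suffices: whenever $\sum\sqrt{\delta_k}<\infty$, we construct admissible stepsizes with $\omega_k\ge\delta_k$ for large $k$, and a problem on which convergence from a ball of starting points is only weak. In particular, the original statement is false. The construction also gives a sharp density version of Sakai's theorem on products of orthogonal projections.

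**Keywords:** split variational inclusion, equilibrium problem, strong convergence, counterexample, products of projections.

**AMS Subject Classification:** 47J25; 65K15; 46C05.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ a bounded linear operator. For $i=1,2$, let $B_i$ be maximal monotone on $H_i$, with resolvent $J^{B_i}_r=(I+rB_i)^{-1}$. Given a closed convex set $C\subseteq H_1$ and a bifunction $f$, consider the problem
$$\text{find } x\in C:\quad f(x,y)\ge0\ \ \forall y\in C,\qquad 0\in B_1x,\qquad 0\in B_2(Ax).\tag{1.1}$$
It couples an equilibrium problem with the split variational inclusion of Moudafi [16]. We write $\Gamma$ for its solution set. For paramonotone $f$, Jolaoso, Mebawondu and Mewomo [12] proposed the following method, which we state with exact subgradients.

**Algorithm 1.** Choose $x_0,x_1\in H_1$ and repeat the following for $n\ge1$.

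*Step 1:* Choose $\alpha_n\in[0,\theta]$ with $\alpha_n\|x_n-x_{n-1}\|^2\le\epsilon_n$, and put $w_n=x_n+\alpha_n(x_n-x_{n-1})$.

*Step 2:* With $G_n=I-J^{B_2}_{r_n}$, put
$$y_n=J^{B_1}_{r_n}(w_n-\xi_nA^*G_nAw_n),\qquad \xi_n=\frac{2\|G_nAw_n\|^2}{\|A^*G_nAw_n\|^2}.$$
If $G_nAw_n=0$, the value of $\xi_n$ has no effect, and we take $\xi_n=1$.

*Step 3:* For a subgradient $\eta_n$ of $f(y_n,\cdot)$ at $y_n$, put
$$z_n=P_C(y_n-\tau_n\eta_n),\qquad \tau_n=\beta_n/\max\{\rho_n,\|\eta_n\|\}.$$

*Step 4:* Put $x_{n+1}=a_nx_n+(1-a_n)z_n$.

Theorem 1 of [12] asserts strong convergence, and imposes only summability conditions on $\beta_n$. Related methods can fail to converge strongly on nonlinear problems; see Hundal [11] and the recent examples in [7, 10]. Linear problems behave better. Averaged iterations of one linear nonexpansive operator converge strongly [4], also with variable relaxation [5, 6]. The natural place to test the assertion is therefore the class of linear self-adjoint problems.

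Even there, Algorithm 1 combines noncommuting operators in varying proportions, so the closest earlier results concern products of finitely many orthogonal projections. These always converge weakly [2]. Sakai [18] proved strong convergence when every window of some fixed length contains all the projections. Melo, da Cruz Neto and de Brito [15] extended this, essentially to orders in which the reciprocals of the positions of such windows have a divergent sum. In the other direction, Paszkiewicz [17] constructed a divergent product of five projections, and Kopecká and Müller [13] one of three; see also [14]. To our knowledge, the positive and negative results have not been matched quantitatively.

This paper gives matching results. For self-adjoint problems with $A$ surjective and $r_n$ bounded above and away from zero, Theorem 1 proves strong convergence of Algorithm 1 under a series test $\sum\sqrt{\omega_k}=\infty$ on the stepsizes. Theorem 2, the main result, shows that the test is optimal among all lower bounds on $\omega_k$. Theorem 3 proves both statements for products of projections, where $\omega_k$ is the dyadic density of windows containing all the projections. We do not claim that the test is necessary for each individual stepsize sequence or order.

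A *positive* operator is bounded, linear, self-adjoint and positive semidefinite. For such $Q$ we write $|x|_Q=\langle Qx,x\rangle^{1/2}$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants, and $\rightharpoonup$ denotes weak convergence. Throughout, $d_n=x_n-x_{n-1}$ and $\mu_n=(1-a_n)\alpha_n$.

## 2 Preliminaries

The first lemma is the standard estimate of Alvarez and Attouch [1]. The second is an inequality of Hardy type.

**Lemma 1.** *Let $\phi_n,\Delta_n,\epsilon_n\ge0$, $\sum\epsilon_n<\infty$ and $0\le\mu_n\le\theta<1$. If $\phi_{n+1}-\phi_n+\Delta_n\le\mu_n(\phi_n-\phi_{n-1})+\epsilon_n$ for large $n$, then $\{\phi_n\}$ converges and $\sum\Delta_n<\infty$.*

*Proof.* The numbers $t_n=\max\{\phi_n-\phi_{n-1},0\}$ eventually satisfy $t_{n+1}\le\theta t_n+\epsilon_n$, so they are summable. Hence $\{\phi_n\}$ converges. Summing the hypothesis gives the second assertion. □

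**Lemma 2.** *Let $s_n>0$ and $S_n=s_1+\dots+s_n$. Suppose $S_{n_{k+1}}\ge qS_{n_k}$ for all $k$, where $q>1$. If $\sum e_n^2<\infty$, then*
$$\sum_k\ \max_{n_k<l\le n_{k+1}}\frac1{S_l}\Big(\sum_{n\le l}\sqrt{s_n}\,e_n\Big)^2<\infty .$$

*Proof.* Let the $k$th maximum be attained at $l_k$. Since $\sum_{n\le l}s_nS_n^{-1/2}\le2S_l^{1/2}$, the Cauchy–Schwarz inequality bounds this maximum by $2S_{l_k}^{-1/2}\sum_{n\le l_k}S_n^{1/2}e_n^2$. From $S_{l_{k+2}}\ge qS_{l_k}$ we get $\sum_{k:\,l_k\ge n}S_{l_k}^{-1/2}\lesssim S_n^{-1/2}$. Now interchange the sums. □

**Definition 1.** Let $Q_n$ be positive operators. A sequence $\{p_n\}$ has *cost at most* $\delta$ for $\{Q_n\}$ if there are $\gamma_n\ge0$ such that
$$|\langle p_{n+1}-p_n,y\rangle|\le\gamma_n|y|_{Q_n}\quad\forall y,\qquad\sum_n\big(|p_n|_{Q_n}^2+\gamma_n^2\big)\le\delta .$$

This cost is a discrete relative of the Brezis–Ekeland functional [8]. The next lemma shows that an inertial iteration stays close to any sequence of small cost. The weights $\kappa_n$ in its proof are of the kind used in [3].

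**Lemma 3.** *Given $\theta,b\in[0,1)$ and $\Lambda\ge1$, there is $\delta>0$ with the following property. Let $\|Q_n\|\le\delta$, let $\{p_n\}$ have cost at most $\delta$ for $\{Q_n\}$, and let $K_n$ be linear operators with*
$$\langle K_ny,y\rangle\ge\Lambda^{-1}|y|_{Q_n}^2,\qquad|\langle K_nx,y\rangle|\le\Lambda|x|_{Q_n}|y|_{Q_n}\qquad\forall x,y.\tag{2.1}$$
*Let $\alpha_n\in[0,\theta]$, $a_n\in[0,b]$, $w_n=x_n+\alpha_nd_n$ and $x_{n+1}=a_nx_n+(1-a_n)(w_n-K_nw_n)$. If $x_0,x_1$ lie within $\delta$ of $p_1$, then $x_n,w_n$ lie within $1/5$ of $p_n$ for all $n\ge1$. If also $p_n\rightharpoonup0$ and $\liminf\|p_n\|\ge1/2$, then $\{x_n\}$ has no strongly convergent subsequence.*

*Proof.* All constants depend only on $\theta,b,\Lambda$. Put $\kappa_n=\sum_{j\ge n}\mu_n\cdots\mu_j$, so that $\kappa_n=\mu_n(1+\kappa_{n+1})\le\theta/(1-\theta)$. Set
$$e_n=x_n+\kappa_nd_n-p_n,\qquad v_n=w_n-p_n,\qquad t_n=|p_n|_{Q_n}+\gamma_n .$$
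Since $d_{n+1}=\mu_nd_n-(1-a_n)K_nw_n$, we have
$$g_n:=e_{n+1}-e_n=-(1-a_n)(1+\kappa_{n+1})K_n(v_n+p_n)-(p_{n+1}-p_n).$$
By (2.1), there are constants $c_1,c_2>0$ with
$$2\langle g_n,v_n\rangle\le-c_1|v_n|_{Q_n}^2+c_2t_n^2,\qquad\|g_n\|^2+\|K_nw_n\|^2\le c_2\delta\big(|v_n|_{Q_n}^2+t_n^2\big).$$
As $e_n-v_n=(\kappa_n-\alpha_n)d_n$, we have $2\langle g_n,e_n-v_n\rangle\le(1-\theta)\|d_n\|^2+c_3\|g_n\|^2$. By convexity, $\|d_{n+1}\|^2\le\theta\|d_n\|^2+\|K_nw_n\|^2/(1-\theta)$. For small $\delta$ these inequalities give
$$\|e_{n+1}\|^2+\|d_{n+1}\|^2\le\|e_n\|^2+\|d_n\|^2+c_4t_n^2 .$$
Thus $\|e_n\|^2+\|d_n\|^2\lesssim\delta$, and the first assertion follows. Under the additional hypotheses, a strong cluster point of $\{x_n\}$ would have norm at most $1/5$, by weak lower semicontinuity, and also at least $3/10$. □

## 3 Main results

We call (1.1) *quadratic* if conditions (A1)–(A3) below hold.

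**Assumption 1.**

(A1) $A$ is surjective and $C$ is a closed linear subspace.

(A2) $J_1^{B_1}$ and $J_1^{B_2}$ are linear and self-adjoint.

(A3) $f(x,y)=\langle Fx,y-x\rangle$ for a positive operator $F$, and the algorithm uses $\eta_n=Fy_n$.

(A4) $0\le\theta<1$, $\epsilon_n\ge0$, $\sum\epsilon_n<\infty$, $0<a\le a_n\le b<1$, $0<\underline r\le r_n\le\bar r<\infty$ and $\inf\rho_n>0$.

(A5) The numbers $\sigma_n=\beta_n/\rho_n$ are positive, $\sigma_n\to0$, and $S_n=\sigma_1+\dots+\sigma_n\to\infty$.

Condition (A2) covers positive operators and normal cones of closed subspaces.

**Definition 2.** A sequence of positive integers $\{n_k\}$ is *lacunary* if there is $q>1$ with $n_{k+1}\ge qn_k$ and $S_{n_{k+1}}\ge qS_{n_k}$ for all $k$. Its *overlaps* are
$$\omega_k=\sum_{n_k<n\le n_{k+1}}\min\Big\{\frac1n,\frac{\sigma_n}{S_n}\Big\}.$$

For $\sigma_n=n^{-\nu}$ with $0<\nu<1$ and $n_k=2^k$, one has $\omega_k\asymp1$. The overlaps become small when most of each block's total stepsize falls on a small proportion of its indices.

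### 3.1 The convergence test

Put
$$L=(I-J_1^{B_1})+A^*(I-J_1^{B_2})A+(I-P_C),\qquad Q_n=L+\sigma_nF.$$
Taking $y=0$ in (1.1) shows that $\Gamma=\ker L\cap\ker F$.

**Lemma 4.** *Under Assumption 1, $\{\|x_n\|\}$ converges and $\sum(\|d_n\|^2+|x_n|_{Q_n}^2)<\infty$. Moreover, there is a square-summable sequence $e_n\ge0$ such that, for $l\ge N\ge1$ and all $y$,*
$$|\langle x_l-x_N,y\rangle|\lesssim|\langle d_N,y\rangle|+\sum_{n=N}^{l-1}e_n\big(|y|_L+\sqrt{\sigma_n}\,|y|_F\big).\tag{3.1}$$

*Proof.* Fix $n$ and consider the positive operators
$$K_1=\xi_nA^*G_nA,\quad K_2=I-J_{r_n}^{B_1},\quad K_3=\tau_nF,\quad K_4=I-P_C.$$
Put $v_0=w_n$ and $v_i=(I-K_i)v_{i-1}$, so that $v_4=z_n$. Then
$$\|v_{i-1}\|^2-\|v_i\|^2=2|v_{i-1}|_{K_i}^2-\|v_i-v_{i-1}\|^2.\tag{3.2}$$
For $i=1$ this is nonnegative, because $\|v_1-v_0\|^2=2\xi_n\|G_nAw_n\|^2\le2|v_0|_{K_1}^2$. For $i\ge2$ and large $n$ we have $K_i\le I$. Hence, for large $n$,
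$$\Delta_n:=\|w_n\|^2-\|z_n\|^2\ge\sum_{i=2}^4\|v_i-v_{i-1}\|^2 .$$

With $\phi_n=\|x_n\|^2$, Steps 1 and 4 give
$$\phi_{n+1}-\phi_n+(1-a_n)\big(\Delta_n+a_n\|x_n-z_n\|^2\big)\le\mu_n(\phi_n-\phi_{n-1})+2\epsilon_n .$$
By Lemma 1, $\{\phi_n\}$ converges, and $\Delta_n$ and $\|x_n-z_n\|^2$ are summable in $n$. It follows in turn that $\|d_n\|^2$, $\|w_n-z_n\|^2$ and all $\|v_i-x_n\|^2$ are summable. By (3.2), so are all $|v_{i-1}|^2_{K_i}$.

Surjectivity of $A$ gives $\xi_n\asymp1$, and boundedness of $\{\eta_n\}$ gives $\tau_n\asymp\sigma_n$. The operator $I-J_r^{B_i}$ is obtained from $I-J_1^{B_i}$ by applying the function $t\mapsto rt/(1-t+rt)$. On $[0,1]$ this function lies between $\min\{1,r\}t$ and $\max\{1,r\}t$. Therefore the $K_i$ are uniformly bounded and $\sum_iK_i\asymp Q_n$.

It follows that $\sum|x_n|_{Q_n}^2<\infty$. Since $w_n-z_n=\sum_iK_iv_{i-1}$, it also follows that $|\langle z_n-w_n,y\rangle|\le e_n|y|_{Q_n}$ with $\sum e_n^2<\infty$. Finally,
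$$d_{n+1}=\mu_nd_n+(1-a_n)(z_n-w_n).\tag{3.3}$$
Thus $x_l-x_N$ is a combination of $d_N$ and the vectors $z_n-w_n$, $N\le n<l$, with coefficients in $[0,1/(1-\theta)]$. This proves (3.1). □

The next proof tests the past iterations against a later iterate with small residual, an idea found in [9, 18]. Lemma 2 supplies the square root.

**Theorem 1.** *Under Assumption 1, the sequence $\{x_n\}$ converges weakly to a point of $\Gamma$. The convergence is strong if the overlaps of some lacunary sequence satisfy*
$$\sum_k\sqrt{\omega_k}=\infty.\tag{3.4}$$

*Proof.* Since $z_n-w_n\perp\Gamma$, (3.3) shows that $\{P_\Gamma x_n\}$ converges strongly. Put $\hat x_n=x_n-P_\Gamma x_n$. Then $\{\|\hat x_n\|\}$ converges.

**Claim 1:** $\hat x_n\rightharpoonup0$.

As $|x_n|_L\to0$, it suffices to test against $y\in\ker L$. Given $N$, let $N'$ be the first index with $\sum_{n=N}^{N'}\sigma_n\ge1$, and let $l\in[N,N']$ minimize $|x_l|_F$. By Lemma 4, $(L+F)\hat x_l\to0$ as $N\to\infty$. Since $\hat x_l\perp\ker(L+F)$, we get $\hat x_l\rightharpoonup0$. By (3.1) and the Cauchy–Schwarz inequality, $\langle x_l-x_N,y\rangle\to0$. This proves the claim.

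**Claim 2:** If $\lim\|\hat x_n\|>0$, then (3.4) fails.

Apply (3.1) with $N=1$ and $y=\hat x_l$. By Claim 1, for large $l$,
$$1\lesssim|x_l|_LE_l+|x_l|_FE_l',\qquad E_l=\sum_{n\le l}e_n,\quad E_l'=\sum_{n\le l}\sqrt{\sigma_n}\,e_n .$$
Multiply by $m_l=\min\{1/l,\sigma_l/S_l\}$ and sum over $I_k=(n_k,n_{k+1}]$. We have $m_l\le\sqrt{m_l/l}$ and $m_l\le\sqrt{m_l\sigma_l/S_l}$. The Cauchy–Schwarz inequality therefore gives
$$\sqrt{\omega_k}\lesssim\Big(\sum_{l\in I_k}|x_l|_{Q_l}^2\Big)^{1/2}\Big(\max_{l\in I_k}\frac{E_l}{\sqrt l}+\max_{l\in I_k}\frac{E_l'}{\sqrt{S_l}}\Big).$$
Both factors are square-summable in $k$, by Lemmas 4 and 2. □

### 3.2 The example

Projecting a unit vector onto $N$ successive lines can turn it through a right angle with a loss of order $1/N$. This device also underlies [13, 14, 17]. Here we encode each line by binary digits, so that only $O(\log N)$ constraints have to be switched on and off. We then select each constraint by two periods at which the stepsize oscillates.

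Fix $\nu\in[0,1)$ and powers of two $N_k$ satisfying, for large $k$,
$$N_k\le k^2,\qquad\tfrac12\le N_{k+1}/N_k\le2,\qquad\sum_k1/N_k<\infty.\tag{3.5}$$
Put $R_k=N_k^2$, $h_k=\lfloor k^{1/4}\rfloor$ and $D_k=\lfloor k^{1/2}\rfloor$. We take $k\ge k_0$, where $k_0$ is sufficiently large. The constants in the construction do not depend on $k$ or $k_0$.

*Stage* $k_0$ is the time interval $[0,2^{k_0+1}]$, and stage $k>k_0$ is $[2^k,2^{k+1}]$. Let $T_k$ be the length of stage $k$.

**The space.** We specify countably many coordinate functionals $Y$ with masses $m(Y)>0$, and let $H$ be the sequence space with norm $\|x\|^2=\sum_Ym(Y)Y(x)^2$.

First take coordinates $X_k$ of mass $1$, and coordinates $Z_{k,i}$, $0\le i\le\log_2N_k$, of mass $2^{-D_k}$. The *channels of level* $k$ are the functionals
$$\Phi_k=X_{k+1}-\sum_i2^{-i}Z_{k,i},\qquad\Phi_{k,i,\chi}=Z_{k,i}-\chi(X_k+X_{k+1}),\quad\chi\in\{0,1\}.$$
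Their weights $g_\varphi$ are $N_k$ and $2^{-i/2}N_k$, respectively. The weights of level $k$ thus sum to $O(N_k)$.

Give the channels of level $k$ the distinct labels $\kappa_\varphi=2h_k,4h_k,6h_k,\dots$, all increased by $D_k$ if $k$ is odd. Define
$$s_\varphi=2^{-8D_k+\kappa_\varphi},\qquad s'_\varphi=2^{-4D_k-\kappa_\varphi}.$$
For each channel $\varphi$ of level $k$, add three coordinates $U_\varphi,V_\varphi,W_\varphi$ with masses
$$m(U_\varphi)=2^{h_k}s_\varphi,\qquad m(V_\varphi)=2^{-4D_k},\qquad m(W_\varphi)=2^{h_k}s'_\varphi .$$

There are $O(\log k)$ channels of level $k$, and $h_k\log k=o(D_k)$. Hence these three masses lie in $[2^{-8D_k},2^{-4D_k}]$, and labels of adjacent levels differ by at least $D_k/2$. If $\varphi$ has level $k$ and $\psi\ne\varphi$ has level $k-1$, $k$ or $k+1$, it follows that $\kappa_\psi\ne\kappa_\varphi$ and
$$m(U_\psi)\le2^{-h_k}s_\varphi\ \text{ if }\kappa_\psi<\kappa_\varphi,\qquad m(W_\psi)\le2^{-h_k}s'_\varphi\ \text{ if }\kappa_\psi>\kappa_\varphi.\tag{3.6}$$

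**The operators.** Write each channel as the sum of four *links*,
$$\varphi_1=\varphi-U_\varphi,\quad\varphi_2=U_\varphi-V_\varphi,\quad\varphi_3=V_\varphi-W_\varphi,\quad\varphi_4=W_\varphi .$$
In this construction, $L$ and $F$ denote the operators defined by
$$|x|_L^2=\sum_k\frac1{T_k}\sum_\varphi g_\varphi\big(\varphi_1(x)^2+R_k\varphi_3(x)^2\big),$$
$$|x|_F^2=\sum_k\frac{2^{\nu k}}{T_k}\sum_\varphi g_\varphi\big(R_k\varphi_2(x)^2+\varphi_4(x)^2\big),$$
where the inner sums run over level $k$.

Their traces are at most $\sum_{k\ge k_0}k^{O(1)}2^{8D_k-(1-\nu)k}$. So both are positive trace-class operators whose norms tend to zero as $k_0\to\infty$. If all links vanish at $x$, then so do all $U_\varphi,V_\varphi,W_\varphi$ and all channels, and hence all $Z_{k,i}$ and $X_k$. Therefore $\ker L\cap\ker F=\{0\}$.

**The stepsizes.** Rescale stage $k$ to $[0,1]$ and drop the subscript from $N,R,h,D$. For $\lambda\in\{1/N,2/N,\dots,1\}$, write $\lambda=\sum_i\chi_i2^{-i}$ with $\chi_i\in\{0,1\}$. During $(\lambda-1/N,\lambda)$, call $\Phi_k$ and the $\Phi_{k,i,\chi_i}$ *active*. They satisfy
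$$\Phi_k+\sum_i2^{-i}\Phi_{k,i,\chi_i}=X_{k+1}-\lambda(X_k+X_{k+1}).\tag{3.7}$$

Subdivide $[0,1]$ as follows.

1. Cut it into *frames* of length $2^{-2D}$.
2. Cut each frame into *slots*, one for each active channel $\varphi$. The channel $\Phi_{k,i,\chi_i}$ receives the fraction $\pi_\varphi=2^{-i-2}$, and $\Phi_k$ receives the remaining fraction $\pi_\varphi\ge1/2$.
3. Cut the slot of $\varphi$ into *long periods* of length $s'_\varphi$. Call the last fraction $R^{-2}$ of each *high*.
4. Cut the rest of each long period into *short periods* of length $s_\varphi$. Call the last fraction $R^{-1}$ of each *middle*, and the remainder *low*.

These subdivisions fit exactly for large $k_0$, because $N,R,s_\varphi,s'_\varphi$ are powers of two and $2^Ds_\varphi\le s'_\varphi\le2^{-4D}$. In the original time, all endpoints are integer multiples of $R^2$, since $T_ks_\varphi\ge R^3$.

Let $u(t)=R^{-2},1,R^2$ at low, middle and high times, respectively. On every frame, the mean of $u$ lies in $[1,2]$, and the middle times occupy a fraction at least $1/(2R)$.

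Returning to the original time, put $\sigma(t)=2^{-\nu k}u(t)$ on stage $k$. The definitions of $L$ and $F$ give coefficients $c_\ell(t)>0$, indexed by the links $\ell$, such that
$$|x|^2_{L+\sigma(t)F}=\sum_\ell c_\ell(t)\,\ell(x)^2 .$$

**Lemma 5.** *There are a locally Lipschitz curve $p:[0,\infty)\to H$ and functions $j_\ell$, only finitely many of which are nonzero on each stage, such that:*

(i) *$1/2\le\|p(t)\|\le2$, and $p(t)\rightharpoonup0$ as $t\to\infty$;*

(ii) *$\langle\dot p(t),\cdot\rangle=\sum_\ell j_\ell(t)\,\ell$ for almost every $t$;*

(iii) $\displaystyle\int_{\text{stage }k}\sum_\ell\big(c_\ell\,\ell(p)^2+j_\ell^2/c_\ell\big)\,dt\lesssim1/N_k$.

*Proof.* We call the $j_\ell$ *currents*. Rescale stage $k$ to $[0,1]$. This multiplies $c_\ell$ and $j_\ell$ by $T_k$ and preserves the integral in (iii). Call a quantity *negligible* if it is bounded by $k^{O(1)}2^{-h}$. Such a quantity is $o(1/N)$.

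During this stage the curve will use only $X_k,X_{k+1}$ and $O(\log k)$ *light* coordinates. These are the $Z_{k,i}$, and the $U_\psi,V_\psi,W_\psi$ of levels $k-1,k,k+1$ (omitting level $k_0-1$). Links of other levels vanish on such vectors. For the three relevant levels,
$$c_{\psi_1}\asymp g_\psi,\qquad c_{\psi_2}\asymp g_\psi Ru,\qquad c_{\psi_3}\asymp g_\psi R,\qquad c_{\psi_4}\asymp g_\psi u.\tag{3.8}$$
These coefficients and their reciprocals are bounded by $k^{O(1)}$.

**Step 1: a planar rotation.** We define a path $P(t)$ in the $(X_k,X_{k+1})$-plane. It starts at $(1,0)$ if $k=k_0$, and otherwise where the preceding stage ended. During $[\lambda-1/N,\lambda]$ it moves at constant velocity to its orthogonal projection onto the line $X_{k+1}=\lambda(X_k+X_{k+1})$. It thus passes from the $X_k$-axis to the $X_{k+1}$-axis.

Successive lines form angles of at most $2/N$, so each move has length at most $2/N$. By Pythagoras' theorem, $\|P\|^2$ decreases by at most $4/N$ during the stage. For large $k_0$ we therefore have $3/4\le\|P\|\le1$ on all stages.

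The functional (3.7) is $O(1/N)$ at $P(t)$, and $\dot P$ is normal to its kernel. Consequently
$$\langle\dot P,\cdot\rangle=\sum_{\varphi\text{ active}}\zeta_\varphi\,\varphi,\qquad|\zeta_{\Phi_k}|\le3,\quad|\zeta_{\Phi_{k,i,\chi_i}}|\le3\cdot2^{-i},\tag{3.9}$$
where each $\zeta_\varphi$ is constant on each frame.

**Step 2: a discontinuous curve of small energy.** Let $\hat p$ have the $X$-coordinates of $P$, and put $Z_{k,i}(\hat p)=\chi_i(X_k+X_{k+1})(P)$. This determines $v=\psi(\hat p)=O(1)$ for every channel $\psi$. During a slot of $\varphi$, define the remaining coordinates by the following table.

| Channel | Times | $(U_\psi,V_\psi,W_\psi)$ | Link equal to $v$ |
|---|---|---|---|
| $\psi=\varphi$ | all | $(0,0,0)$ | $\psi_1$ |
| $\kappa_\psi<\kappa_\varphi$ | low | $(v,0,0)$ | $\psi_2$ |
| $\kappa_\psi<\kappa_\varphi$ | middle, high | $(0,0,0)$ | $\psi_1$ |
| $\kappa_\psi>\kappa_\varphi$ | low, middle | $(v,v,v)$ | $\psi_4$ |
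| $\kappa_\psi>\kappa_\varphi$ | high | $(v,v,0)$ | $\psi_3$ |

In each row the other three links of $\psi$ vanish. In the first row $\psi$ is active, so $v=O(1/N)$. By (3.8), the contributions of the five rows to the slot average of $\sum c_\ell\ell(\hat p)^2$ are at most constant multiples of
$$g_\psi N^{-2},\quad g_\psi R\cdot R^{-2},\quad g_\psi(R^{-1}+R^{-2}),\quad g_\psi(R^{-2}+R^{-1}),\quad g_\psi R\cdot R^{-2}.$$
Since $R=N^2$ and $\sum g_\psi\lesssim N$, we obtain
$$\int_0^1\sum_\ell c_\ell\,\ell(\hat p)^2\,dt\lesssim1/N.\tag{3.10}$$

**Step 3: removal of the jumps.** For a light coordinate $Y$, let $\mathcal J_Y$ consist of $0$, $1$ and the jump times of $Y(\hat p)$. We check that $m(Y)\,\#\mathcal J_Y$ is negligible.

For $Z_{k,i}$ it is at most $2^{-D}(N+1)$. The other light coordinates have mass $O(2^{-4D})$, and there are $O(2^{2D}\log k)$ slot endpoints. Inside a slot of $\varphi$, the table shows the following.

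- $V_\psi$ does not jump.
- $U_\psi$ jumps only if $\kappa_\psi<\kappa_\varphi$, and then at most twice per short period.
- $W_\psi$ jumps only if $\kappa_\psi>\kappa_\varphi$, and then at most twice per long period.

By (3.6), the interior jumps contribute $O(2^{-h})$ over the whole stage. This completes the check.

Define $\bar p$ by keeping the $X$-coordinates of $\hat p$ and setting, for each light $Y$,
$$Y(\bar p(t))=Y(\hat p(t))\,\min\{1,\operatorname{dist}(t,\mathcal J_Y)/m(Y)\}.$$
The curve $\bar p$ is Lipschitz, and its light coordinates vanish at both ends of the stage. Its coordinates are bounded, and it agrees with $\hat p$ outside a set of negligible measure. Hence (3.10) also holds for $\bar p$.

Put $b_Y=m(Y)\,\frac{d}{dt}Y(\bar p)$. Then $b_Y=O(1)$ within distance $m(Y)$ of $\mathcal J_Y$, and $b_Y=O(m(Y))$ elsewhere. So $\int_0^1b_Y^2\,dt$ is negligible.

Each light coordinate is a sum of at most four links:
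$$W_\psi=\psi_4,\quad V_\psi=\psi_3+\psi_4,\quad U_\psi=\psi_2+\psi_3+\psi_4,\quad Z_{k,i}=\Phi_{k,i,0}.$$
Expanding $\sum_Yb_YY$ in this way gives
$$\langle\dot{\bar p},\cdot\rangle=\langle\dot P,\cdot\rangle+\sum_\ell j'_\ell\,\ell,\qquad\int_0^1\sum_\ell(j'_\ell)^2/c_\ell\,dt\ \text{ negligible}.\tag{3.11}$$

**Step 4: currents that produce the rotation.** Fix a frame, of length $\tau=2^{-2D}$, and an active channel $\varphi$. Let $E_1$, $E_2=E_3$ and $E_4$ be the low, middle and high parts of its slot, respectively. On this frame define
$$j''_{\varphi_i}=\zeta_\varphi\,\frac{\tau}{|E_i|}\,\mathbf 1_{E_i},\qquad i=1,\dots,4,$$
and put $j''_\ell=0$ for links of inactive channels.

On $E_i$, (3.8) gives $c_{\varphi_i}|E_i|\asymp g_\varphi\pi_\varphi\tau$ for each $i$. The four links thus contribute $O\big(\tau\zeta_\varphi^2/(g_\varphi\pi_\varphi)\big)$ to the integral of $\sum(j''_\ell)^2/c_\ell$ over the frame. By (3.9),
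$$\int_0^1\sum_\ell\frac{(j''_\ell)^2}{c_\ell}\,dt\lesssim\frac1N\Big(1+\sum_i4^{-i}\,2^{i/2}\,2^i\Big)\lesssim\frac1N.\tag{3.12}$$

Define a correction $\tilde p$ by $\tilde p(0)=0$ and
$$\begin{aligned}\langle\dot{\tilde p},\cdot\rangle&=\sum_\ell j''_\ell\,\ell-\langle\dot P,\cdot\rangle\\&=\sum_{\varphi\text{ active}}\Big[(j''_{\varphi_1}-\zeta_\varphi)\varphi+(j''_{\varphi_2}-j''_{\varphi_1})U_\varphi+(j''_{\varphi_4}-j''_{\varphi_3})W_\varphi\Big].\end{aligned}$$
The three coefficients are bounded by $k^{O(1)}$. The first has integral zero over each frame. The second is supported on the short periods of $\varphi$ and has integral zero over each of them. The third has the same properties for the long periods. In particular, $\tilde p$ vanishes at all frame endpoints.

Each coordinate of $\tilde p$ is the integral of its coefficient divided by its mass. Its $X$-, $Z$-, $U$- and $W$-coordinates are therefore bounded by $k^{O(1)}$ times
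$$2^{-2D},\qquad2^{-D},\qquad\frac{s_\varphi}{m(U_\varphi)}=2^{-h},\qquad\frac{s'_\varphi}{m(W_\varphi)}=2^{-h},$$
respectively, and its $V$-coordinates vanish. All of these bounds are negligible.

Finally, put $p=\bar p+\tilde p$ and $j_\ell=j'_\ell+j''_\ell$. The stages join continuously, and (ii) holds by construction. Estimates (3.10)–(3.12) give (iii). Since $\|p-P\|$ is negligible and each coordinate of $p(t)$ eventually vanishes, (i) follows. □

**Theorem 2.** *Let $0<\nu<1$, and let $\delta_k\ge0$ satisfy $\sum\sqrt{\delta_k}<\infty$. Fix the bounds $\theta,a,b,\underline r,\bar r$ in (A4), and take $\rho_n=1$. There are stepsizes $\beta_n>0$, a quadratic problem and an open ball $\mathcal B$ with the following properties.*

(i) *The space $H_1=H_2=C$ is separable, $A=I$, $B_1=0$, the operators $B_2,F$ are positive and of trace class, and $\Gamma=\{0\}$.*

(ii) *$\beta_n=O(n^{-\nu}\log^8n)$ and $S_n\asymp n^{1-\nu}$. The sequence $n_k=2^k$ is lacunary, and $\omega_k\ge\delta_k$ for all large $k$.*

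(iii) *For all $x_0,x_1\in\mathcal B$ and all choices of the remaining parameters allowed by (A4), Algorithm 1 converges weakly to $0$ and has no strongly convergent subsequence.*

*Proof.* Choose a summable sequence $t_k\ge k^{-2}$ with $\sqrt{\delta_k}/t_k\to0$. Let $N_k$ be the largest power of two not exceeding $\big(\sum_i2^{-|i-k|}t_i\big)^{-1}$. Then (3.5) holds and $R_k\delta_k\to0$.

Carry out the construction, take $B_2=L$, and let $\beta_n=\sigma_n$ be the value of $\sigma(t)$ on $(n-1,n)$. This gives (i).

**Claim 1:** Assertion (ii) holds.

We have $u\le R_k^2\le k^8$ on stage $k$. For $k>k_0$, the stepsizes of stage $k$ sum to between $2^{(1-\nu)k}$ and twice this number. This gives the two estimates and lacunarity. At least $2^k/(2R_k)$ steps of the stage are middle steps, and each has $\sigma_n/S_n\gtrsim2^{-k}$. Hence $\omega_k\gtrsim1/R_k$, and so $\omega_k\ge\delta_k$ for large $k$.

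**Claim 2:** The cost of $p_n=p(n-1)$ for $Q_n=L+\sigma_nF$ tends to zero as $k_0\to\infty$.

For large $k_0$ we have $\sigma_n\le1$, so $\sup_n\|Q_n\|\to0$. Put $\gamma_n^2=\int_{n-1}^n\sum_\ell j_\ell^2/c_\ell\,dt$. By Lemma 5(ii) and the Cauchy–Schwarz inequality,
$$|\langle p(t)-p_n,y\rangle|\le\gamma_n|y|_{Q_n},\qquad t\in[n-1,n].$$
Once $\|Q_n\|\le1$, this also gives $|p_n|_{Q_n}\le|p(t)|_{Q_n}+\gamma_n$. By Lemma 5(iii), the cost is $O(\sum_{k\ge k_0}1/N_k)$.

**Claim 3:** Assertion (iii) holds for large $k_0$.

Since $A=I$ and $B_1=0$, Step 2 reads $y_n=(I-2G_n)w_n$ with $G_n=r_nL(I+r_nL)^{-1}$. If $\tau_n=\sigma_n$, then $z_n=w_n-K_nw_n$, where
$$K_n=2G_n+\sigma_nF-2\sigma_nFG_n .$$
We have $\frac{\underline r}{1+\bar r}L\le G_n\le\bar rL$ and
$$|\langle\sigma_nFG_nx,y\rangle|\le\|G_nx\|\,\|\sigma_nFy\|\le\bar r\|Q_n\|\,|x|_{Q_n}|y|_{Q_n}.$$
For large $k_0$, therefore, (2.1) holds with $\Lambda$ depending only on $\underline r,\bar r$. Take $\delta$ from Lemma 3, and increase $k_0$ until that lemma applies and $\|F\|\le1/3$. Let $\mathcal B$ be the open ball of radius $\delta$ about $p_1$.

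Given a run of Algorithm 1 from $\mathcal B$, consider the recursion with the same starting points and the same values of $\alpha_n,a_n,r_n$, but with $\tau_n=\sigma_n$. For this recursion Lemma 3 gives $\|y_n\|\le\|w_n\|\le3$, so $\|Fy_n\|\le1=\rho_n$. By induction it coincides with the given run. Lemma 3 now excludes strongly convergent subsequences, and Theorem 1 gives weak convergence to $0$. □

*Remark 1.* The example satisfies Assumption 1 of [12]. Indeed, every approximate subdifferential of $f(x,\cdot)$ on $H$ is $\{Fx\}$, the equilibrium solutions form $\ker F$, and $f(x,x^*)=-|x|_F^2$ for $x^*\in\ker F$. Also, $f(\cdot,y)$ is concave and continuous.

Algorithm 3 of [12] prints the condition $\sum\beta_n^2=\infty$, whereas its proof uses $\sum\beta_n^2<\infty$. Our stepsizes satisfy the former if $\nu\le1/2$ and the latter if $\nu>1/2$. Taking $a_n=1/2$ thus disproves [12, Theorem 1] under either reading.

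## 4 Applications

### 4.1 Monotone and nearly monotone stepsizes

**Corollary 1.** *Under Assumption 1, Algorithm 1 converges strongly if either*

(a) *$\{\sigma_n\}$ is nonincreasing, or*

(b) *$(\log n)^{-2}\lesssim n^\nu\sigma_n\lesssim(\log n)^2$ for some $\nu\in(0,1)$ and all large $n$.*

*For each $\nu\in(0,1)$, the conclusion can fail if the exponent $2$ in (b) is replaced by any number greater than $4$.*

*Proof.* In case (a), $\sigma_n/S_n\le1/n$ and $\sum\sigma_n/S_n=\infty$. Thus every lacunary sequence has $\sum\omega_k=\infty$, which implies (3.4).

In case (b), put $q=2^{(1-\nu)/2}$ and call $j$ *good* if $S_{2^{j+1}}\ge qS_{2^j}$. Since $j^{-2}\lesssim q^{-2j}S_{2^j}\lesssim j^2$, a good index occurs within $O(\log j)$ places after each large $j$. So the $k$th good index satisfies $j_k=O(k\log k)$, and $n_k=2^{j_k}$ is lacunary.

For good $j=j_k$, let $s_-,s,s_+$ be the minimum, mean and maximum of $\sigma_n$ on $(2^j,2^{j+1}]$. On this interval $S_n\lesssim2^js$ and $\min\{1,\sigma_n/s\}\ge\max\{s_-/s,\sigma_n/s_+\}$. Hence
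$$\omega_k\gtrsim\max\{s_-/s,\ s/s_+\}\ge\sqrt{s_-/s_+}\gtrsim j_k^{-2},$$
and (3.4) follows.

For the last assertion, use the construction with $N_k$ the largest power of two not exceeding $k^{1+\varepsilon}$, where $\varepsilon>0$ is small. Then $u$ and $1/u$ are at most $k^{4+4\varepsilon}$ on stage $k$. Claims 2 and 3 in the proof of Theorem 2 apply unchanged. □

### 4.2 Products of orthogonal projections

Let $M_1,\dots,M_s$ be closed subspaces of a Hilbert space, and let $x_{n+1}=P_{M_{i_n}}x_n$. Fix a window length $w$, and call $n$ *complete* if $\{i_n,\dots,i_{n+w-1}\}=\{1,\dots,s\}$. In this subsection, $\omega_k$ is the proportion of complete indices in $(2^k,2^{k+1}]$.

Sakai's hypothesis is $\omega_k\equiv1$, and that of [15] is essentially $\sum\omega_k=\infty$.

**Theorem 3.** (i) *If $\sum\sqrt{\omega_k}=\infty$, then $\{x_n\}$ converges strongly to the projection of $x_1$ onto $\bigcap_iM_i$.*

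(ii) *Let $\delta_k\ge0$ and $\sum\sqrt{\delta_k}<\infty$. With $s=w=3$, there are subspaces, an order and a starting point such that $\omega_k\ge\delta_k$ for all large $k$ and $\{x_n\}$ does not converge strongly.*

*Proof.* (i) We may assume $x_1\perp\bigcap M_i$. Put $Q=\sum_i(I-P_{M_i})$ and $e_n=\|x_{n+1}-x_n\|$. Then $\sum e_n^2<\infty$ and $|\langle x_{n+1}-x_n,y\rangle|\le e_n|y|_Q$.

For complete $l$ we have $|x_l|_Q^2\lesssim e_l^2+\dots+e_{l+w-1}^2$. Hence $x_l\rightharpoonup0$ along the complete indices. Also, if $q_k$ is the sum of $|x_l|_Q^2$ over complete $l\in(2^k,2^{k+1}]$, then $\sum q_k<\infty$.

Suppose that $\lim\|x_n\|>0$. Pairing $x_l-x_1$ with $x_l$ gives $1\lesssim|x_l|_Q\sum_{n\le l}e_n$ for large complete $l$. When $\omega_k>0$, choose a complete $l$ in the $k$th block with $|x_l|_Q^2\le q_k/(2^k\omega_k)$. We obtain
$$\sqrt{\omega_k}\lesssim\sqrt{q_k}\ \max_{2^k<l\le2^{k+1}}l^{-1/2}\sum_{n\le l}e_n .$$
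The right side is summable by Lemma 2, a contradiction.

(ii) Choose $N_k$ as in Theorem 2 and use the construction with $\nu=0$. In the original time, cut the low intervals of stage $k$ into *cells* of length $R_k^2$, and the middle and high intervals into cells of length $1$. For a cell $E$, put $n'=|E|$ and $n''=\int_Eu\,dt$. Thus $(n',n'')$ is $(R_k^2,1)$, $(1,1)$ or $(1,R_k^2)$. Replace the cell by $n'$ steps with $Q_n=L$, followed by $n''$ steps with $Q_n=F$.

Write the increment of $p$ over $E$ as $d'+d''$, by separating the currents in the links of $L$ from those in the links of $F$. If $\gamma^2=\int_E\sum_\ell j_\ell^2/c_\ell\,dt$, then
$$|\langle d',y\rangle|\le\gamma\sqrt{n'}\,|y|_L,\qquad|\langle d'',y\rangle|\le\gamma\sqrt{n''}\,|y|_F .$$
Starting from $p_1=p(0)$, let $p_n$ advance by $d'/n'$ at each $L$-step and by $d''/n''$ at each $F$-step. The cell then contributes at most $2\gamma^2$ to $\sum\gamma_n^2$.

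In rescaled time, the currents constructed in Lemma 5 are bounded by $k^{O(1)}$, and a cell has length at most $k^82^{-k}$. The links that carry currents involve only the coordinates used on stage $k$, whose masses are at least $2^{-8D_{k+1}}$. So for steps and times in the same cell, $p_n-p(t)$ uses only those coordinates, and each of them is $O(2^{-k/2})$.

Consequently, the sum of $|p_n|_{Q_n}^2$ over stage $k$ is at most $2\int\sum c_\ell\ell(p)^2\,dt$ plus a negligible term. The total cost is therefore $O(\sum_{k\ge k_0}1/N_k)$. Moreover, $p_n\rightharpoonup0$ and $\liminf\|p_n\|\ge1/2$. Take $k_0$ large and apply Lemma 3 with $K_n=Q_n$ and $a_n=\alpha_n=0$. It shows that $(I-Q_n)\cdots(I-Q_1)p_1$ does not converge strongly.

In $H\oplus H\oplus H$, take $M_1=H\oplus0\oplus0$ and
$$M_2=\{((I-L)^{1/2}x,\,L^{1/2}x,\,0):x\in H\},$$
$$M_3=\{((I-F)^{1/2}x,\,0,\,F^{1/2}x):x\in H\}.$$
These are ranges of isometries. On $M_1$ we have $P_{M_1}P_{M_2}=I-L$ and $P_{M_1}P_{M_3}=I-F$. Replacing each $L$-step by the indices $2,1$ and each $F$-step by $3,1$ therefore gives a divergent product.

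Every middle cell produces the window $2,1,3$. A frame of original length $\tau$ in stage $k$ produces between $4\tau$ and $6\tau$ indices, of which at least $\tau/(2R_k)$ are complete. Here $\tau=o(2^k)$, and stage $k>k_0$ occupies positions comparable to $2^k$. By (3.5), $\omega_k\gtrsim1/R_k$ for large $k$. Since $R_k\delta_k\to0$, this proves (ii). □

*Remark 2.* The bound $\omega_k\gtrsim k^{-\gamma}$ thus guarantees strong convergence of products of projections exactly when $\gamma\le2$. In addition, every cell above contains all three indices. Choosing $N_k$ as in Corollary 1 gives, for each $\varepsilon>0$, a divergent product of three projections in which each projection recurs within $O(\log^{4+\varepsilon}n)$ steps of step $n$.

## 5 Conclusions

The strong convergence asserted in [12] fails even for positive trace-class operators. Under Assumption 1 it is restored by the condition $\sum\sqrt{\omega_k}=\infty$, and no weaker lower bound on the overlaps suffices. The same test is the optimal extension of Sakai's theorem in terms of the dyadic density of complete windows.

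We have not determined the critical exponent in Corollary 1(b), which lies between $2$ and $4$. Nor does Theorem 1 cover nonsurjective $A$, for which the self-adaptive stepsizes $\xi_n$ may be unbounded.
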